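\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cb}{\check b}
\newcommand{\cS}{\check\Sigma}
\newcommand{\cV}{\check V}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmax}{argmax}

\title[Lagged Optimal-PhiBE]{Lagged Optimal-PhiBE: The Sharp Discretization Error for Continuous-time Reinforcement Learning with Degenerate Diffusion}
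\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies how accurately an unknown, possibly degenerate diffusion can be controlled when only its transition kernel over a sampling interval $\dt$ is known. For drift and diffusion matrix with $2i+1$ bounded derivatives and a large discount coefficient, Zhu, Zhang and Zhang stated an $O(\dt^i)$ error bound for their Optimal-PhiBE. We introduce a lagged version of that equation, built from the same kernel, whose error under the same smoothness is $O(\dt^{i+1/2})$. The bound holds for the optimal value function and for an explicit feedback policy. More generally, $p\ge2$ derivatives give order $p/2$ at large discount, and we determine the rate for every positive discount coefficient. In dimension at least three, matching lower bounds show that no method based on the kernel does better, for the value or for the policy, at any discount. We also show that the original $i$-th order equation has only order $i/2$ for degenerate diffusions, so the earlier bound needs correction.
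\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning is increasingly applied to physical, medical and financial systems. These systems move in continuous time, but their trajectories are recorded only every $\dt$ units of time. Continuous-time reinforcement learning (CTRL) models the state by a controlled diffusion with unknown drift $b$ and diffusion matrix $\Sigma$, and asks for the optimal value function $V^*$ and a near-optimal policy. Even unlimited data reveal no more about the dynamics than the transition kernel over one sampling interval. The error that remains when this kernel is known exactly is the \emph{discretization error}.

One can treat the kernel as a Markov decision process, or use it to approximate the Hamilton--Jacobi--Bellman (HJB) equation. The Optimal-PhiBE of Zhu, Zhang and Zhang \cite{ZZZ} takes the second route. It replaces $b$ and $\Sigma$ by $i$-th order finite differences, at time zero, of the conditional moments of the state. Their main result \cite[Theorem 3.4]{ZZZ} states an error $O(\dt^i)$ for a large discount coefficient, and it allows $\Sigma$ to be degenerate. Its regularity hypothesis holds when $b$ and $\Sigma$ have $2i+1$ bounded derivatives. This leads to the question answered here: \emph{given the smoothness and the discount, what is the smallest discretization error that any method can guarantee?}

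Our starting point is that time zero is the worst place to differentiate the moments. At $t=0$, each time derivative costs two derivatives of the coefficients. At $t>0$ it costs only one, however degenerate the noise. We therefore take the finite difference at a positive lag $T$, and read the backward Kolmogorov equation at time $T$ as a linear system for $(b,\Sigma)$. We call the resulting HJB equation the \emph{lagged Optimal-PhiBE}. Table~\ref{tab} compares the orders.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
Hypothesis on $b,\Sigma$ & Stated in \cite{ZZZ} & Actual order of & This paper\\
 & & that scheme & (best possible)\\ \hline
$2i+1$ bounded derivatives & $i$ & $i/2$ & $i+1/2$\\
\cite[Assumption 2]{ZZZ} and bounded Hessians & $i$ & $i/2$ & $(i+1)/2$
\end{tabular}
\medskip
\caption{Worst-case order in $\dt$ of the value error at large discount.}\label{tab}
\end{table}

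\subsection{Related Work}

\subsubsection{PhiBE and higher-order equations}
PhiBE was introduced for policy evaluation in \cite{Zhu}, and higher-order Bellman equations for that problem appear in \cite{MZ}. Zheng et al.\ \cite{Zheng} obtain order $i$ for policy evaluation with uniformly elliptic $C^{2i+2}$ data. For control, first-order PhiBE has been extended to mean-field problems \cite{BHYZ}. It has also been given finite-sample guarantees for uniformly elliptic, action-independent noise \cite{YZYZ}. We know of no earlier result that identifies the optimal order for degenerate controlled diffusions.

\subsubsection{Coefficients from sampled data}
Higher-order differences of conditional moments at time zero go back to Stanton \cite{Stanton}. Lade \cite{Lade} and Honisch and Friedrich \cite{HF} use the evolution equation of these moments to compute and correct the sampling bias. Hansen and Scheinkman \cite{HS} derive estimating equations from the fact that the generator commutes with the transition operator. Our linear system is in the same spirit, and the new point is that it attains the optimal order. Aliasing for nonlinear ODEs is studied in \cite{Zeng}. Sch\"otz and Siebel \cite{SS} prove lower bounds for ODE estimation with perturbations whose period is the sampling step. We use that device in the diffusion matrix.

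\subsubsection{Error analysis}
Our regularity estimate combines Oleinik's estimate \cite[Section 3.2]{SV} with the familiar idea of obtaining time regularity by scaling, as in \cite{BC}. Degenerate HJB equations are known to be stable in terms of $\Sigma^{1/2}$, with a H\"older exponent that depends on the discount \cite{JK}. Our policy adapts the extremal shift of Krasovskii and Subbotin \cite{KS} in its proximal form \cite{CLSS}. See \cite{Av} for extremal shift with stochastic models.

\subsection{Contributions}
\begin{itemize}
\item The lagged Optimal-PhiBE has order $p/2$ when $b,\Sigma$ have $p$ bounded derivatives and the discount is large. For $p=2i+1$ this exceeds the order stated in \cite{ZZZ}. We also obtain a rate for every positive discount (Theorem~\ref{thm:value}).
\item An explicit feedback policy attains the same rates (Theorem~\ref{thm:policy}).
\item In dimension at least three, both rates are optimal at every discount. This holds even for smooth rewards and history-dependent policies (Theorem~\ref{thm:lower}).
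\item The $i$-th order Optimal-PhiBE has exact order $i/2$. No fixed choice of $i$ gives it an order above $p/4$ with $p$ derivatives (Proposition~\ref{prop:old}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:lagged} defines the new equation and states the upper bounds. Section~\ref{sec:sharp} states the lower bounds. All proofs are in Appendix~\ref{sec:proofs}.

\section{The Problem Setting and the Existing Approach}\label{sec:setting}

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a function $f(s,a)$, the norm $\|f\|_k$ is the largest $L^\infty$ norm of a weak $s$-derivative of order at most $k$, taken uniformly in $a$. Differential operators act in $s$, entry by entry.

\subsection{Optimal Control Setting}\label{sec:control}
The action set $\A$ is a compact subset of a Euclidean space. The state $s_t\in\R^d$ solves
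\begin{equation}\label{sde}
ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t,\qquad \Sigma=\sigma\sigma^\top,
\end{equation}
where $B$ is a Brownian motion in $\R^n$. Adding zero columns to $\sigma$, we assume $n\ge d$. The functions $b,\sigma$ and the reward $r$ are bounded, continuous, and Lipschitz in $s$ uniformly in $a$. For $\beta>0$, let
\[
V^*(s)=\sup_{(a_t)}\E\Big[\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt\,\Big|\,s_0=s\Big],
\]
where the supremum is over progressively measurable controls. Then $V^*$ is the unique bounded viscosity solution of
\begin{equation}\label{hjb}
\beta V=\max_{a\in\A}\{r+\cL_{b,\Sigma}V\},\qquad \cL_{b,\Sigma}=b\cdot\nabla+\tfrac12\Sigma:\nabla^2,
\end{equation}
and the comparison principle holds \cite{FS}. We abbreviate $\cL=\cL_{b,\Sigma}$.

We use the Evans--Krylov--Safonov theorem \cite{Saf} in the following form. If $\Sigma\succeq\nu I$ with $\nu>0$, then the bounded solution of \eqref{hjb} lies in $C_b^{2,\gamma}(\R^d)$. The exponent $\gamma\in(0,1)$ and a bound for the norm depend only on $d,\nu,\beta$ and the $\|\cdot\|_1$ norms of $b,\Sigma,r$.

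For a discontinuous feedback $\pi:\R^d\to\A$, the closed-loop equation may have no solution. As in \cite{KS,CLSS}, we apply $\pi$ with a short holding time $\tau$, so that $a_t=\pi(s_{j\tau})$ on $[j\tau,(j+1)\tau)$. The resulting value is denoted $V^{\pi,\tau}$. In \cite{ZZZ} the policy acts continuously and only the data are tied to the grid. Accordingly, $\tau$ may be much smaller than $\dt$.

\subsection{CTRL Setting}
Let $\rho_t(\cdot|s,a)$ be the law of $s_t$ when $s_0=s$ and the action is held equal to $a$. The learner knows $r$, $\beta$, $\rho_\dt$ and a priori regularity bounds, but does not know $b$ or $\sigma$. Composing $\rho_\dt$ with itself gives $\rho_{j\dt}$ for all $j$. Hence the mean and covariance
\[
m_t(s,a)=\int s'\,\rho_t(ds'|s,a),\qquad \Gamma_t(s,a)=\int (s'-m_t)(s'-m_t)^\top\rho_t(ds'|s,a)
\]
are known at all multiples of $\dt$.

\subsection{Review of Optimal-PhiBE}
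With $\triangle\varphi(t)=\varphi(t+\dt)-\varphi(t)$, the forward difference formula of order $q$ is
\[
D_q\varphi(t)=\frac1\dt\sum_{l=1}^q\frac{(-1)^{l-1}}{l}\,\triangle^l\varphi(t).
\]
It is exact on polynomials of degree at most $q$, so Taylor's formula gives
\begin{equation}\label{stencil}
|D_q\varphi(t)-\varphi'(t)|\le C_q\,\dt^q\,\|\varphi^{(q+1)}\|_{L^\infty(t,t+q\dt)}.
\end{equation}
The $q$-th order Optimal-PhiBE \cite[Definition 3.2]{ZZZ} is \eqref{hjb} with the coefficients
\[
\hat b_q=D_q\big(\E[s_t-s_0]\big)\big|_{t=0},\qquad \hat\Sigma_q=D_q\big(\E[(s_t-s_0)(s_t-s_0)^\top]\big)\big|_{t=0},
\]
where the expectations are under a constant action. If $\Sigma\equiv0$, one sets $\hat\Sigma_q=0$ instead. The solution is denoted $\hat V_q^*$.

\section{Lagged Optimal-PhiBE}\label{sec:lagged}

\subsection{The equation}
Let $\nabla m$ denote the Jacobian of $m$. The backward Kolmogorov equations for the mean and covariance are
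\begin{equation}\label{kolm}
\partial_tm_t=\cL_{b,\Sigma}m_t,\qquad \partial_t\Gamma_t=\cL_{b,\Sigma}\Gamma_t+\nabla m_t\,\Sigma\,\nabla m_t^\top .
\end{equation}
At each $(s,a)$ they are linear in $(b(s,a),\Sigma(s,a))$. At a grid time, the state derivatives are known and only the left sides need to be approximated.

To make the state derivatives continuous, we average over a very small ball. Fix a smooth even probability density $\phi$ supported in the unit ball, and put $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$.

\begin{definition}[Lagged Optimal-PhiBE]\label{def}
Let $p\ge2$ be an integer, let the lag $T$ be a multiple of $\dt$, and set $\delta=\dt^p$. Put $\bar m_t=\phi_\delta*m_t$ and $\bar\Gamma_t=\phi_\delta*\Gamma_t$. For each $(s,a)$, let the vector $v$ and the symmetric matrix $S$ solve
\begin{equation}\label{system}
\cL_{v,S}\bar m_T=D_p\bar m(T),\qquad \cL_{v,S}\bar\Gamma_T+\nabla\bar m_T\,S\,\nabla\bar m_T^\top=D_p\bar\Gamma(T).
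\end{equation}
Set $\cb(s,a)=v$ and $\cS(s,a)=S_++\dt^{2p}I$, where $S_+$ is the positive part of $S$. The $p$-th order lagged Optimal-PhiBE is
\begin{equation}\label{lagged}
\beta\cV(s)=\max_{a\in\A}\Big\{r(s,a)+\cb(s,a)\cdot\nabla\cV(s)+\tfrac12\cS(s,a):\nabla^2\cV(s)\Big\}.
\end{equation}
\end{definition}

For $T=0$, the left side of \eqref{system} is $(v,S)$. One then recovers Optimal-PhiBE, up to centering, averaging and the positivity correction.

\subsection{Error Analysis of the Lagged Optimal-PhiBE}
Following \cite{ZZZ}, write $h_j=\cL^j(bs^\top)-(\cL^jb)s^\top$. Fix constants $K,\mu>0$ and integers $i\ge0$, $k\ge1$ with
\[
p:=i+k\ge2 .
\]

\begin{assumption}[The class $\cM_{i,k}$]\label{ass}\leavevmode
\begin{itemize}
\item[a)] $|r|\le K$, $r$ is $K$-Lipschitz in $s$, and $\|b\|_{k\vee2},\|\Sigma\|_{k\vee2}\le K$.
\item[b)] $\|\cL^ib\|_k,\ \|\cL^i\Sigma\|_k,\ \|h_i\|_k\le K$.
\item[c)] $(x-y)\cdot(b(x,a)-b(y,a))+\frac12|\sigma(x,a)-\sigma(y,a)|^2\le\mu|x-y|^2$ for all $x,y,a$.
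\end{itemize}
The iterates in b) are understood classically: for $j<i$, the functions $\cL^jb,\cL^j\Sigma,h_j$ are $C^2$ in $s$ and have polynomial growth.
\end{assumption}

Two cases matter most. For $i=0$, condition b) follows from a), so $\cM_{0,p}$ consists of models with $p$ bounded derivatives. For $k=1$, the class $\cM_{i,1}$ is \cite[Assumption 2]{ZZZ} together with bounded Hessians of $b$ and $\Sigma$. Condition c) only names a constant, since it holds for any $\mu\ge\Lip(b)+\frac12\Lip(\sigma)^2$. We assume neither ellipticity nor smoothness in the action.

Unless stated otherwise, constants depend only on $d,i,k,K,\mu,\beta$ and $\phi$. The discount enters the rates through the increasing concave function
\begin{equation}\label{omega}
\omega(\eps)=\int_0^\infty e^{-\beta t}\min\{1,\eps e^{\mu t}\}\,dt\ \sim\
\begin{cases}
\eps/(\beta-\mu),&\beta>\mu,\\
\mu^{-1}\eps\log(1/\eps),&\beta=\mu,\\
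\frac{\mu}{\beta(\mu-\beta)}\,\eps^{\beta/\mu},&\beta<\mu,
\end{cases}\qquad\text{as }\eps\to0 .
\end{equation}
By large discount we mean $\beta>\mu$.

\subsubsection{Perspective 1: The optimal value function}

\begin{theorem}\label{thm:value}
For every $\beta>0$ there are $T_0,\dt_0,C>0$ with the following property. Let Assumption~\ref{ass} hold, let $\dt\le\dt_0$, and let $T\in[T_0/2,T_0]$ be a multiple of $\dt$. Then \eqref{system} is uniquely solvable, \eqref{lagged} has a unique bounded classical solution, and
\[
\|\cV-V^*\|_\infty\le C\,\omega(\dt^{p/2}).
\]
If $\Sigma\equiv0$, the bound improves to $C\,\omega(\dt^p)$. If $\Sigma\succeq\nu I$ with $\nu>0$, it improves to $C_\nu\dt^p$.
\end{theorem}

The proof is in Appendix~\ref{pf:value}. With $2i+1$ bounded derivatives and $\beta>\mu$, the error is $O(\dt^{i+1/2})$ in general and $O(\dt^{2i+1})$ in the two special cases. The equation is the same in all three cases, so the learner need not know which one occurs.

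\subsubsection{Perspective 2: The policy}
At the state $s$, we play the action that is greedy at a shifted state $y(s)$. Put $L_\sigma=(2\mu+2\sqrt d\,K)^{1/2}$ and $C_1=2+L_\sigma$. For $\eps>0$, define the penalty
\begin{equation}\label{Psi}
\Psi_\eps(z)=\psi\Big(\sqrt{\eps^2+|z|^2}+\frac{C_1\eps}{\mu}\Big),\qquad
\psi(\varrho)=4K\int_0^\infty e^{-\beta t}\frac{\varrho e^{\mu t}}{1+\varrho e^{\mu t}}\,dt .
\end{equation}
The policy is
\begin{equation}\label{policy}
y(s)=\argmax_{y\in\R^d}\{\cV(y)-\Psi_\eps(s-y)\},\qquad
\check\pi(s)=\argmax_{a\in\A}\,\big(r+\cL_{\cb,\cS}\cV\big)(y(s),a).
\end{equation}
Ties are broken lexicographically, which makes both maps Borel.

\begin{theorem}\label{thm:policy}
In the setting of Theorem~\ref{thm:value}, take $\eps=C_0\dt^{p/2}$, where $C_0$ is the constant in \eqref{roots}. Then $\check\pi$ is well defined. There is $\tau_0>0$, depending also on $\dt$, such that
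\[
\|V^*-V^{\check\pi,\tau}\|_\infty\le C\,\omega(\dt^{p/2})\qquad\text{for all }0<\tau\le\tau_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{pf:policy}.

\section{Sharpness}\label{sec:sharp}

\subsection{A lower bound for every method}
By a \emph{strategy} we mean a rule that, for some $\tau>0$, chooses an action at each time $j\tau$ and holds it until $(j+1)\tau$. The choice may depend on the whole past trajectory and on independent randomization.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $\beta,\mu>0$, and let $K$ be large enough in terms of $d,i,k,\mu$. There are a compact action set and $c>0$ such that, for all small $\dt$, the class $\cM_{i,k}$ contains two models with the same reward and the same kernel $\rho_\dt$ for which:
\begin{itemize}
\item[a)] the optimal values at $s=0$ differ by at least $c\,\omega(\dt^{p/2})$;
\item[b)] every strategy started at $s=0$ is suboptimal by at least $c\,\omega(\dt^{p/2})$ in one of the two models.
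\end{itemize}
The reward is smooth in $s$, and each of its derivatives is bounded independently of $\dt$.
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. A learner receives the same input in the two models. Together with Theorems~\ref{thm:value} and~\ref{thm:policy}, this shows that \emph{the minimax discretization error over $\cM_{i,k}$ is of exact order $\omega(\dt^{(i+k)/2})$, for values and for policies}. In particular, the logarithm at $\beta=\mu$ and the exponent $\beta/\mu$ in \eqref{omega} cannot be avoided. Taking $k=1$ shows that, for $i\ge2$, no method achieves the uniform $O(\dt^i)$ bound of \cite[Theorem 3.4]{ZZZ} under the hypotheses of that theorem.

\subsection{Comparison with Optimal-PhiBE}
The next result shows that the gain comes from the lag and cannot be obtained from a longer difference formula.

\begin{proposition}\label{prop:old}
Fix $q\ge1$ and $\beta>0$. The following hold for all small $\dt$, with constants that may depend on $q$.
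\begin{itemize}
\item[a)] Let Assumption~\ref{ass} hold with $(i,k)=(q,1)$, omitting the bounds on second derivatives. If $\hat\Sigma_q$ is replaced by $(\hat\Sigma_q)_++\dt^qI$, then $\|\hat V_q^*-V^*\|_\infty\le C\omega(\dt^{q/2})$.
\item[b)] There is a fixed model in $\R^2$ with $C_b^\infty$ data for which $\hat\Sigma_q\succeq0$ and $\|\hat V_q^*-V^*\|_\infty\ge c\,\dt^{q/2}$.
\item[c)] For $d=2$, $K\ge2$ and $p\ge2$, some model in $\cM_{0,p}$ has $\hat\Sigma_q\succ0$ and $\|\hat V_q^*-V^*\|_\infty\ge c\,\dt^{p/4}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{pf:old}. Part b) is a counterexample to the stochastic case of \cite[Theorem 3.4]{ZZZ} at every order. The gap lies in \cite[Lemma A.3]{ZZZ}. That lemma is stated for an error in $\sigma$ but is applied to an error in $\Sigma$, and its proof yields the square root of the latter. The deterministic case is not affected.

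\begin{remark}
Our results concern the discretization error only. The lagged equation composes the kernel about $T/\dt$ times and takes two state derivatives of the moments, and we do not analyze its finite-sample error. Also, under \cite[Assumption 2]{ZZZ} without bounded Hessians, we show only that the optimal order at large discount lies between $i/2$ and $(i+1)/2$.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:value}}\label{pf:value}
We use two lemmas, proved in Appendices~\ref{pf:coef} and~\ref{pf:stab}.

\begin{lemma}\label{lem:coef}
Let Assumption~\ref{ass} hold. There is $T_0>0$ such that, for every lag with $\dt\le T\le T_0$, the system \eqref{system} is uniquely solvable and
\[
\|\cb-b\|_\infty+\|\cS-\Sigma\|_\infty\le C\,\dt^p\,T^{-k/2}.
\]
The functions $\cb,\cS$ are continuous, and $\|\cb\|_1,\|\cS\|_1$ are bounded by a constant that depends also on $\dt$. If $\Sigma\equiv0$, then $\cS=\dt^{2p}I$.
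\end{lemma}

\begin{lemma}\label{lem:stab}
Suppose that $|r|\le K$, $r$ is $K$-Lipschitz in $s$, $\|b\|_1\le K$, and Assumption~\ref{ass}c) holds. Let $\cb,\cS$ be any continuous coefficients with finite $\|\cdot\|_1$ norms and $\cS$ uniformly positive definite, such that
\[
\|\cb-b\|_\infty\le\eps,\qquad \|\cS^{1/2}-\Sigma^{1/2}\|_\infty\le\eps .
\]
Let $\cV\in C^{2,\gamma}_b$ solve \eqref{lagged}. Then $\Psi_\eps(0)\le C\omega(\eps)$. If $\Psi_\eps(0)<2K/\beta$, the maxima in \eqref{policy} are attained, and for $\tau\le1$,
\[
\cV-\Psi_\eps(0)-C'\tau^{\gamma/2}\le V^{\check\pi,\tau}\le V^*\le\cV+\Psi_\eps(0).
\]
Here $C'$ depends also on $\eps$, the bounds of the coefficients, and $\|\cV\|_{C^{2,\gamma}}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Since $\cS\succeq\dt^{2p}I$, Lemma~\ref{lem:coef} and the results quoted in Section~\ref{sec:control} give a unique bounded solution $\cV$, which lies in $C_b^{2,\gamma}$. Positive semidefinite matrices satisfy $|A^{1/2}-\tilde A^{1/2}|\le\sqrt d\,|A-\tilde A|^{1/2}$, by operator monotonicity of the square root. As $T\ge T_0/2$, Lemma~\ref{lem:coef} gives
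\begin{equation}\label{roots}
\|\cb-b\|_\infty+\|\cS^{1/2}-\Sigma^{1/2}\|_\infty\le C_0\dt^{p/2}.
\end{equation}
For small $\dt$, Lemma~\ref{lem:stab} applies with $\eps=C_0\dt^{p/2}$. Concavity gives $\omega(\lambda\eps)\le\lambda\omega(\eps)$ for $\lambda\ge1$, and the main bound follows.

If $\Sigma\equiv0$, then $\cS^{1/2}=\dt^pI$, so we may take $\eps=C\dt^p$ instead.

If $\Sigma\succeq\nu I$, then $\|V^*\|_{C^2}\le C_\nu$. By Lemma~\ref{lem:coef}, $V^*$ solves \eqref{lagged} up to an error $C_\nu\dt^p$. The comparison principle gives the last bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coef}}\label{pf:coef}
Fix an action and drop it from the notation. Let $P_t$ be the semigroup of $\cL$. When $\|\Sigma\|_2<\infty$, the root $\Sigma^{1/2}$ is Lipschitz \cite[Theorem 5.2.3]{SV}. So $P_t$ is determined by $(b,\Sigma)$ and can be realized with $\sigma=\Sigma^{1/2}$.

The first lemma is Oleinik's estimate. We include the proof because we need it for functions of linear growth.

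\begin{lemma}\label{lem:oleinik}
Let $\ell\ge1$, $\Sigma\succeq0$, and $\|b\|_{\ell\vee2},\|\Sigma\|_{\ell\vee2}\le K'$. Suppose that $|\partial^\alpha f(s)|\le1+|s-s_0|$ a.e.\ for $|\alpha|\le\ell$. Then, with $C=C(d,\ell,K')$,
\[
|\partial^\alpha P_tf(s)|\le C(1+|s-s_0|)\quad\text{a.e., for }|\alpha|\le\ell,\ 0\le t\le1 .
\]
\end{lemma}

\begin{proof}
Mollify $b,\Sigma,f$ at scale $\kappa\le1$, and add $\kappa I$ to $\Sigma$. The hypotheses persist up to a constant factor. The drifts and the roots of the diffusion matrices converge uniformly as $\kappa\to0$. By Gr\"onwall's inequality the diffusions converge in $L^2$, so the functions $P_tf$ converge locally uniformly. It therefore suffices to treat the regularized data, with constants independent of $\kappa$. In that case $u=P_tf$ is smooth, its derivatives have polynomial growth, and $\partial_tu=\cL u$.

A nonnegative function $g$ with bounded Hessian satisfies $|\nabla g|^2\le Cg$. At a given point, let $\xi_j$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. Taking $g=(\xi_j\pm\xi_{j'})^\top\Sigma\,(\xi_j\pm\xi_{j'})$ gives $|\xi_j^\top\partial_l\Sigma\,\xi_{j'}|^2\le C(\lambda_j+\lambda_{j'})$. Hence, for every symmetric matrix $H$,
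\begin{equation}\label{ole}
|\partial_l\Sigma:H|^2\le C\tr(H\Sigma H).
\end{equation}

Set
\[
w=\sum_{|\alpha|\le\ell}(\partial^\alpha u)^2,\qquad G=\sum_{|\alpha|\le\ell}(\nabla\partial^\alpha u)^\top\Sigma\,\nabla\partial^\alpha u .
\]
By the Leibniz rule,
\[
(\partial_t-\cL)\partial^\alpha u=\frac12\sum_l\alpha_l\,\partial_l\Sigma:\nabla^2\partial^{\alpha-e_l}u+R_\alpha .
\]
The remainder $R_\alpha$ contains only derivatives of $u$ of order at most $|\alpha|$, so $|R_\alpha|\le C\sqrt w$. By \eqref{ole}, the sum is at most $C\sqrt G$ in absolute value. Therefore
\[
(\partial_t-\cL)w\le C\sqrt{wG}+Cw-G\le Cw .
\]
It\^o's formula now gives $w(t,s)\le e^{Ct}P_t[w(0,\cdot)](s)\le C(1+|s-s_0|)^2$.
\end{proof}

The second lemma says that, at positive times, one state derivative yields one time derivative.

\begin{lemma}\label{lem:time}
Let Assumption~\ref{ass}a) hold, and let $|\partial^\alpha f(s)|\le1+|s-s_0|$ a.e.\ for $|\alpha|\le k$. Then $t\mapsto P_tf(s_0)$ lies in $W^{k,\infty}_{\rm loc}(0,1]$, and
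\[
|\partial_t^jP_tf(s_0)|\le Ct^{-j/2},\qquad 0\le j\le k .
\]
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(\R)$ with $\chi(\lambda)=\lambda$ on $[-1,1]$. Regard $\chi(\lambda)^2\cL$ as a degenerate diffusion operator in $(s,\lambda)\in\R^{d+1}$, under which $\lambda$ does not move. It satisfies the hypotheses of Lemma~\ref{lem:oleinik} with $\ell=k$. Its semigroup at time $1$ sends $f(s)$ to $P_{\chi(\lambda)^2}f(s)$. This function is therefore $C^{k-1,1}$ near $\{s_0\}\times[-1,1]$, with norm at most $C$.

Thus $F(\lambda)=P_{\lambda^2}f(s_0)$ is even and $\|F\|_{W^{k,\infty}(-1,1)}\le C$. This covers $j=0$.

For $1\le j\le k$, the Taylor polynomial of $F$ of degree $j-1$ at $0$ is even. It is thus a polynomial in $t=\lambda^2$ of degree less than $j$, and $\partial_t^j$ annihilates it. The remainder $R$ satisfies $|R^{(l)}(\lambda)|\le C|\lambda|^{j-l}$ for $l\le j$. Finally, $\partial_t^jR(\sqrt t)$ is a linear combination of the terms $R^{(l)}(\sqrt t)\,t^{l/2-j}$ with $1\le l\le j$. Each of them is $O(t^{-j/2})$.
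\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Fix $s_0$. Put $f_1=s-s_0$, $f_2=f_1f_1^\top$, and $u_\nu(t,\cdot)=P_tf_\nu$ for $\nu=1,2$. Then
\begin{equation}\label{mGamma}
m_t=s_0+u_1,\qquad \Gamma_t=u_2-u_1u_1^\top .
\end{equation}
For $0\le j\le i$, the definition of $h_j$ gives
\begin{equation}\label{iterates}
\cL^{j+1}f_1=\cL^jb,\qquad \cL^{j+1}f_2=\cL^j\Sigma+h_j+h_j^\top+(\cL^jb)f_1^\top+f_1(\cL^jb)^\top .
\end{equation}
Repeated use of Dynkin's formula gives $\partial_t^{j+1}u_\nu=P_t\cL^{j+1}f_\nu$ for these $j$.

\smallskip\noindent\emph{Step 1: state derivatives.}
We have $u_\nu-f_\nu=\int_0^tP_{t'}\cL f_\nu\,dt'$. By Lemma~\ref{lem:oleinik} with $\ell=2$, this function is $O(t)$ in $W^{2,\infty}$ of the unit ball around $s_0$. Since $s_0$ is arbitrary, \eqref{mGamma} gives
\begin{equation}\label{space}
\|m_t-s\|_2+\|\Gamma_t\|_2\le Ct,\qquad t\le1 .
\end{equation}
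For the regularized coefficients in the proof of Lemma~\ref{lem:oleinik}, we have $P_t\cL f_\nu=\cL P_tf_\nu$. As $\kappa\to0$, the left side converges locally uniformly. The right side converges in distributions, by the uniform local $W^{2,\infty}$ bounds. Hence, for each $t\le 1$, $\partial_tu_\nu=\cL u_\nu$ for a.e.\ $s$. The product rule and \eqref{mGamma} then give \eqref{kolm} for a.e.\ $s$.

\smallskip\noindent\emph{Step 2: time derivatives.}
By Assumption~\ref{ass}b) and \eqref{iterates}, Lemma~\ref{lem:time} applies to $\cL^{i+1}f_\nu$, up to a constant factor. So
\[
|\partial_t^{i+1+j}u_\nu(t,s_0)|\le Ct^{-j/2},\qquad 0\le j\le k .
\]
The functions $u_\nu(\cdot,s_0)$ and $\partial_t^{i+1}u_\nu(\cdot,s_0)$ are bounded by $C$ on $[0,1]$. By interpolation, so are the intermediate derivatives. Thus $|\partial_t^lu_\nu(t,s_0)|\le Ct^{-(l-i-1)_+/2}$ for $0\le l\le p+1$.

In the Leibniz formula for $\partial_t^{p+1}(u_1u_1^\top)$, the $l$-th term is bounded by $Ct^{-[(l-i-1)_++(k-l)_+]/2}\le Ct^{-k/2}$. Therefore, uniformly in the state,
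\begin{equation}\label{timebound}
|\partial_t^{p+1}m_t|+|\partial_t^{p+1}\Gamma_t|\le Ct^{-k/2},\qquad 0<t\le1 .
\end{equation}

\smallskip\noindent\emph{Step 3: the linear system.}
Write the left side of \eqref{system} as $\Lambda(s)(v,S)$. By \eqref{space}, $\|\Lambda(s)-\mathrm{Id}\|\le CT$. Choose $T_0\le1/(p+1)$ with $CT_0\le1/2$. Then $\|\Lambda(s)^{-1}\|\le2$ and $T+p\dt\le1$.

Convolve \eqref{kolm} at time $T$ with $\phi_\delta$. The functions $b,\Sigma,\nabla m_T$ are bounded and Lipschitz, and $\nabla^2m_T,\nabla\Gamma_T,\nabla^2\Gamma_T$ are bounded. Freezing the Lipschitz factors at $s$ gives
\[
\phi_\delta*(\partial_tm_T,\partial_t\Gamma_T)(s)=\Lambda(s)\big(b(s),\Sigma(s)\big)+O(\delta).
\]
By \eqref{stencil} and \eqref{timebound}, the left side differs from $(D_p\bar m(T),D_p\bar\Gamma(T))$ by $O(\dt^pT^{-k/2})$. Since $\delta=\dt^p$, applying $\Lambda(s)^{-1}$ gives
\[
|v-b(s)|+|S-\Sigma(s)|\le C\dt^pT^{-k/2}.
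\]
The map $S\mapsto S_+$ is the projection onto the convex cone of positive semidefinite matrices. It is therefore $1$-Lipschitz and fixes $\Sigma(s)$. The error bound follows.

The moments $m_t,\Gamma_t$ are continuous in $(s,a)$, and $m_t-s$ and $\Gamma_t$ are bounded. Hence all $s$-derivatives of $\bar m_t-s$ and $\bar\Gamma_t$ are continuous in $(s,a)$ and bounded in terms of $\delta$. This gives the stated regularity of $\cb,\cS$.

If $\Sigma\equiv0$, then $\Gamma_t\equiv0$. The second equation in \eqref{system} becomes $\nabla\bar m_TS\nabla\bar m_T^\top=0$. By \eqref{space}, $\nabla\bar m_T$ is invertible for small $T_0$, so $S=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{pf:stab}
\begin{proof}
Write $\Psi=\Psi_\eps$. The function $\psi$ is increasing and concave, $\psi\le4K\omega$, and $\psi(\infty)=4K/\beta$. Also $|\psi^{(j)}(\varrho)|\le C_j\varrho^{-j}$, so $\Psi\in C_b^\infty$. Concavity of $\omega$ gives $\Psi(0)\le4K(1+C_1/\mu)\,\omega(\eps)$. Integration by parts gives
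\begin{equation}\label{psiode}
\beta\psi(\varrho)-\mu\varrho\,\psi'(\varrho)=\frac{4K\varrho}{1+\varrho}\ge2K\min\{1,\varrho\}.
\end{equation}

Define $\Phi_\pm(x,y)=\cV(y)\pm\Psi(x-y)$ and
\[
W_+(x)=\inf_y\Phi_+(x,y),\qquad W_-(x)=\sup_y\Phi_-(x,y).
\]
Both functions are bounded and Lipschitz. Since $|\cV|\le K/\beta$ and $\Psi(0)<2K/\beta$, both extrema are attained within a bounded distance of $x$. Taking $y=x$ shows that
\begin{equation}\label{Wbounds}
W_+\le\cV+\Psi(0),\qquad W_-\ge\cV-\Psi(0).
\end{equation}

\smallskip\noindent\emph{Step 1: the coupling inequality.}
Fix $x,y,a$ and suppress $a$. The polar decomposition gives $\sigma(y)=\Sigma(y)^{1/2}O$ with $OO^\top=I_d$. Put $\check\sigma=\cS(y)^{1/2}O$. Then $\check\sigma\check\sigma^\top=\cS(y)$ and $|\check\sigma-\sigma(y)|\le\eps$. Set
\[
z=x-y,\qquad e=b(x)-\cb(y),\qquad M=\sigma(x)-\check\sigma,\qquad \cG=e\cdot\nabla+\tfrac12MM^\top:\nabla^2 .
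\]
Condition c) and $\|b\|_1\le K$ imply that $\sigma$ is $L_\sigma$-Lipschitz. With $\ell(z)=\sqrt{\eps^2+|z|^2}$, condition c) gives
\[
z\cdot e+\tfrac12|M|^2\le\mu|z|^2+(1+L_\sigma)\eps|z|+\tfrac12\eps^2\le\ell\,(\mu\ell+C_1\eps).
\]
We have $\nabla\ell=z/\ell$ and $\nabla^2\ell\preceq I/\ell$. So $\varrho=\ell+C_1\eps/\mu$ satisfies $\cG\varrho\le\mu\varrho$ at $z$. Since $\psi$ is increasing and concave, $\cG\Psi(z)\le\mu\varrho\,\psi'(\varrho)$. By \eqref{psiode},
\begin{equation}\label{coupling}
(\beta\Psi-\cG\Psi)(z)\ge2K\min\{1,|z|\}\ge|r(x,a)-r(y,a)| .
\end{equation}

\smallskip\noindent\emph{Step 2: one holding period.}
Let $X$ solve \eqref{sde} from $x$ with the constant action $a$, and let $Y_t=y+\cb(y)t+\check\sigma B_t$. Since $\Phi_\pm\in C_b^{2,\gamma}$, It\^o's formula gives, uniformly in $x,y,a$,
\[
\E\Big[\int_0^\tau e^{-\beta t}r(X_t,a)\,dt+e^{-\beta\tau}\Phi_\pm(X_\tau,Y_\tau)\Big]=\Phi_\pm(x,y)+\tau I_\pm+O(\tau^{1+\gamma/2}),
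\]
where
\[
I_\pm=\big(r+\cL_{\cb,\cS}\cV-\beta\cV\big)(y,a)+r(x,a)-r(y,a)\mp(\beta\Psi-\cG\Psi)(z).
\]
By \eqref{lagged} and \eqref{coupling}, $I_+\le0$ for every $a$, and $I_-\ge0$ when $a$ is greedy at $y$.

Now take $y$ to be an extremal point for $W_\pm(x)$. Using $W_+(X_\tau)\le\Phi_+(X_\tau,Y_\tau)$ and $W_-(X_\tau)\ge\Phi_-(X_\tau,Y_\tau)$, we obtain
\begin{align}
\E\Big[\int_0^\tau e^{-\beta t}r(X_t,a)\,dt+e^{-\beta\tau}W_+(X_\tau)\Big]&\le W_+(x)+C'\tau^{1+\gamma/2}&&\text{for all }a,\label{super}\\
\E\Big[\int_0^\tau e^{-\beta t}r(X_t,a)\,dt+e^{-\beta\tau}W_-(X_\tau)\Big]&\ge W_-(x)-C'\tau^{1+\gamma/2}&&\text{for }a=\check\pi(x).\label{sub}
\end{align}

\smallskip\noindent\emph{Step 3: iteration.}
Iterate \eqref{sub} using the Markov property. The discounted errors sum to $O(\tau^{\gamma/2})$, so $V^{\check\pi,\tau}\ge W_--C'\tau^{\gamma/2}$.

In the same way, \eqref{super} bounds by $W_++C'\tau^{\gamma/2}$ the reward of any adapted control that is constant on the intervals $[j\tau,(j+1)\tau)$. A control that is constant on one dyadic grid is constant on all finer ones, so its reward is at most $W_+$. Every progressively measurable control is a limit in measure of such controls, and the rewards converge \cite[Section 3.2]{Kry}. Hence $V^*\le W_+$. Together with \eqref{Wbounds}, this proves the lemma.
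\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}\label{pf:policy}
\begin{proof}
By \eqref{roots} and Lemma~\ref{lem:stab},
\[
0\le V^*-V^{\check\pi,\tau}\le2\Psi_\eps(0)+C'\tau^{\gamma/2}.
\]
For fixed $\dt$, Lemma~\ref{lem:coef} and the Evans--Krylov--Safonov theorem make $C'$ and $\gamma$ uniform over $\cM_{i,k}$. Choose $\tau_0\le1$ with $C'\tau_0^{\gamma/2}\le\Psi_\eps(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
In one model, the variance oscillates with period $\dt$ in a region that is costly to reach. The kernel does not detect the oscillation, but a controller can exploit it.

\begin{proof}
\emph{Step 1: the models.}
Take $d=3$ and $s=(x,z,w)$. Any further coordinates stay constant. Actions are pairs $(a,a')\in([0,1]\cup\{2,3\})\times\{-1,1\}$. For a number $R>1$ to be chosen later, fix $\varphi,\zeta,F\in C_b^\infty(\R)$ such that:
\begin{itemize}
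\item $\varphi(z)=z$ on $[-1,1]$, $0\le\varphi'\le1$, and $|\varphi|\le2$;
\item $0\le\zeta\le1$, $\zeta=0$ on $(-\infty,1]$, and $\zeta=1$ on $[2,\infty)$;
\item $F$ is $1$-periodic, $\frac12\le F\le F(0)=R^2$, and $\int_0^1F=1$.
\end{itemize}
Let $B$ be a scalar Brownian motion. With $c_0\in(0,1]$ small in terms of $R,p,\mu$, put
\[
\eta=c_0\dt^{p/2},\qquad \Omega=\omega(R\eta),\qquad c_1=e^{-3\beta}\,\mathbb P(|B_1|\ge1),\qquad \kappa=c_1\Omega/4 .
\]
Model $\theta\in\{0,1\}$ has the reward $r=a'\varphi(z)-\kappa\mathbf 1_{\{a=3\}}$ and the dynamics
\begin{align*}
dx&=dt,\qquad dw=\mathbf 1_{\{a=3\}}\,dt,\\
dz&=\mathbf 1_{\{a=2\}}\,\mu\varphi(z)\,dt+\mathbf 1_{\{a\le1\}}\,\eta\Big[1+\theta\zeta(w)\big(F(x/\dt-a)-1\big)\Big]^{1/2}dB .
\end{align*}

We check that both models lie in $\cM_{i,k}$. For small $\dt$ we have $\kappa\le1$, so the reward has the required bounds. For $a\in\{2,3\}$ there is no noise, the drift is a fixed $C_b^\infty$ field, and c) follows from $\varphi'\le1$.

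For $a\le1$, the drift is constant and $\Sigma$ does not depend on $z$. So $\cL^ib$ and $h_i$ are fixed constants, and $\cL^i\Sigma=\partial_x^i\Sigma$. Moreover, since $p\ge2$,
\[
\|\Sigma\|_p\le C_R\eta^2\dt^{-p}=C_Rc_0^2,\qquad \Lip(\sigma)\le C_R\eta/\dt\le C_Rc_0 .
\]
Thus Assumption~\ref{ass} holds for small $c_0$.

The kernels agree for $a\in\{2,3\}$, because the dynamics do. Under a constant action $a\le1$, the coordinate $w$ is frozen, and $x/\dt$ runs through one period of $F$ in time $\dt$. The increment of $z$ then has law $N(0,\eta^2\dt)$ in both models. Hence the kernels $\rho_\dt$ coincide.

\smallskip\noindent\emph{Step 2: the values.}
Let $dz=u_t\,dt+v_t\,dB$ be any It\^o process with $|u_t|\le\mu|z_t|$ and $|v_t|\le\eta'$. By Gr\"onwall's inequality, $\E z_t^2\le e^{2\mu t}(z_0^2+\eta'^2/(2\mu))$. With $C_2=2\max\{1,(2\mu)^{-1/2}\}$, Jensen's inequality gives
\begin{equation}\label{gron}
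2\,\E\int_0^\infty e^{-\beta t}\min\{1,|z_t|\}\,dt\le2\omega(|z_0|)+C_2\,\omega(\eta').
\end{equation}
Note that $\min\{1,|z|\}\le|\varphi(z)|\le2\min\{1,|z|\}$. Write $V_\theta$ for the optimal value of model $\theta$ at the origin. The constant action $a=2$ earns $0$, so
\begin{equation}\label{V0}
0\le V_0\le C_2\,\omega(\eta).
\end{equation}

In model $1$, choose $a'$ so that $a'\varphi(z)=|\varphi(z)|$. Play $a=3$ on $[0,2)$, the fractional part of $t/\dt$ on $[2,3)$, and $a=2$ afterwards. Then $z_3=R\eta(B_3-B_2)$ and $\min\{1,|z_{3+t}|\}=\min\{1,e^{\mu t}|z_3|\}$. Therefore
\begin{equation}\label{V1}
V_1\ge e^{-3\beta}\,\E\,\omega(|z_3|)-2\kappa\ge c_1\Omega/2 .
\end{equation}

Put $\alpha_0=c_1/(4C_2)\le1$. By \eqref{omega}, $\omega(R\eta)/\omega(\eta)\to R^{\min\{1,\beta/\mu\}}$ as $\eta\to0$. We can thus fix $R$, depending only on $\beta$ and $\mu$, so that for all small $\dt$,
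\begin{equation}\label{Rchoice}
\alpha_0\,c_1\Omega/4\ge(C_2+1)\,\omega(\eta).
\end{equation}
Then $V_1-V_0\ge\omega(\eta)\ge c_0\,\omega(\dt^{p/2})$. This proves a).

\smallskip\noindent\emph{Step 3: strategies.}
Run a strategy in both models with the same noise and the same randomization. Let $J_0,J_1$ be its expected rewards. The two trajectories agree up to $\varsigma=\inf\{t:w_t\ge1\}$, so $\alpha=\E e^{-\beta\varsigma}$ is the same in both models.

On $\{\varsigma<\infty\}$, the action $a=3$ has been used for one unit of time before $\varsigma$. With \eqref{gron}, this gives
\[
J_0\le C_2\,\omega(\eta)-\kappa\alpha .
\]
In model $1$, drop the cost and apply \eqref{gron} conditionally at time $\varsigma$, with $\eta'=R\eta$:
\[
J_1\le2\,\E\Big[\int_0^\varsigma e^{-\beta t}\min\{1,|z_t|\}\,dt+e^{-\beta\varsigma}\omega(|z_\varsigma|)\Big]+\alpha C_2\Omega .
\]
Let $\tilde z$ equal $z$ up to $\varsigma$ and solve $d\tilde z=\mu\tilde z\,dt$ afterwards. The bracket equals $\int_0^\infty e^{-\beta t}\min\{1,|\tilde z_t|\}\,dt$, and the noise coefficient of $\tilde z$ is at most $\eta$. So \eqref{gron} gives
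\[
J_1\le C_2\,\omega(\eta)+\alpha C_2\Omega .
\]

If $\alpha\ge\alpha_0$, then \eqref{V0} gives $V_0-J_0\ge\alpha_0c_1\Omega/4-C_2\omega(\eta)$. If $\alpha<\alpha_0$, then \eqref{V1} gives $V_1-J_1\ge c_1\Omega/4-C_2\omega(\eta)$. By \eqref{Rchoice}, the loss is at least $\omega(\eta)$ in either case. This proves b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:old}}\label{pf:old}
\begin{proof}
\emph{Part a).}
By \eqref{iterates} with $j=q$, the derivatives $\partial_t^{q+1}u_\nu(t,s_0)$ are bounded for $t\le1$. So \eqref{stencil} gives $\|\hat b_q-b\|_\infty+\|\hat\Sigma_q-\Sigma\|_\infty\le C\dt^q$, as in \cite[Lemma A.1]{ZZZ}. These coefficients are continuous. They are also Lipschitz in $s$, because $s_t$ is Lipschitz in $s_0$ as a map into $L^2$. Now apply Lemma~\ref{lem:stab} with $\eps=C\dt^{q/2}$.

\smallskip
For the two examples we use two facts. First, for $u=\lambda\dt\ge0$,
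\begin{equation}\label{expo}
D_q(1-e^{-\lambda t})\big|_{t=0}=\frac1\dt\sum_{l=1}^q\frac{(1-e^{-u})^l}{l}=\frac{u-E_q(u)}{\dt},\qquad E_q(u)=\int_0^u(1-e^{-v})^q\,dv .
\end{equation}
The function $E_q$ is convex, $0\le E_q(u)\le u$, and $E_q(u)\sim u^{q+1}/(q+1)$ as $u\to0$. Second, for $\eta\le1$, the Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
\E Z^2\ge c\eta^2\ \text{ and }\ \E Z^4\le C\eta^4\quad\Longrightarrow\quad\E\min\{1,|Z|\}\ge c'\eta .
\end{equation}

\smallskip\noindent\emph{Part b).}
Let $\chi\in C_c^\infty(\R^2)$ be radial, with $0\le\chi\le1$ and $\chi=1$ on $\{|s|\le2\}$. Let $J$ be the rotation by $\pi/2$. Take $\A=\{-1,1\}$, a scalar Brownian motion $B$, and
\[
ds_t=-\tfrac12\chi(s_t)^2s_t\,dt+\chi(s_t)Js_t\,dB_t,\qquad r(s,a)=a\tanh(|s|^2-1).
\]
Started from $s$, the solution is $s_t=(\cos\Theta)\,s+(\sin\Theta)\,Js$ with $\Theta=\chi(s)B_t$. So $|s_t|$ is constant, and $V^*=0$ on the unit circle.

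We have $\E[(\cos\Theta-1)\sin\Theta]=0$ and
\[
\E(\cos\Theta-1)^2=2(1-e^{-\chi^2t/2})-\tfrac12(1-e^{-2\chi^2t}),\qquad \E\sin^2\Theta=\tfrac12(1-e^{-2\chi^2t}).
\]
With $u=\chi(s)^2\dt$, formula \eqref{expo} gives $\hat\Sigma_q=v_1\,ss^\top+v_2\,(Js)(Js)^\top$, where
\[
v_1=\frac{E_q(2u)-4E_q(u/2)}{2\dt}\ge0,\qquad v_2=\frac{2u-E_q(2u)}{2\dt}\ge0 .
\]
The function $v_1$ is compactly supported and at most $C\dt^q$. On $\{|s|\le2\}$ it is constant, and $v_1\sim\frac{2^q-2^{-q}}{q+1}\dt^q$.

The coefficients $\hat b_q,\hat\Sigma_q$ are smooth and compactly supported, so they define a diffusion $Y$. With $Z=|Y|^2-1$, we have
\[
\hat V_q^*=\E\int_0^\infty e^{-\beta t}|\tanh Z_t|\,dt .
\]
Since $2s\cdot\hat b_q+\tr\hat\Sigma_q=D_q(\E|s_t|^2)|_{t=0}=0$, the process $Z$ is a martingale. Its quadratic variation is $d\langle Z\rangle=4|Y|^4v_1(Y)\,dt$.

Start $Y$ on the unit circle. The rate $d\langle Z\rangle/dt$ is always at most $C\dt^q$, and it is at least $c\dt^q$ while $|Z|\le1/2$. By Doob's inequality, $\mathbb P(\sup_{t\le2}|Z_t|>1/2)\le C\dt^q$. Hence $\E Z_t^2\ge c\dt^q$ for $t\in[1,2]$. The Burkholder--Davis--Gundy inequality gives $\E Z_t^4\le C\dt^{2q}$ there. By \eqref{PZ}, $\hat V_q^*\ge c\,\dt^{q/2}$ on the unit circle.

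\smallskip\noindent\emph{Part c).}
Write $s=(x,z)$. Let $\A=[0,2\pi]$, $\vartheta=x/\sqrt\dt-a$ and $\eta=c_0\dt^{p/4}$. Consider
\[
dx=dB^1,\qquad dz=\sqrt2\,\eta\sin(\vartheta/2)\,dB^2,\qquad r=-\min\{1,|z|\}.
\]
Then $\Sigma=\mathrm{diag}(1,\eta^2(1-\cos\vartheta))$, and the model lies in $\cM_{0,p}$ for small $c_0$. The control $a_t=x_t/\sqrt\dt \bmod 2\pi$ switches off the noise in $z$. Hence $V^*(0)=0$.

Under a constant action, the increments of $x$ and $z$ are centered and uncorrelated, and
\[
\E(z_t-z_0)^2=\eta^2\big[t-2\dt\,(1-e^{-t/(2\dt)})\cos\vartheta\big].
\]
By \eqref{expo}, $\hat b_q=0$ and
\[
\hat\Sigma_q=\mathrm{diag}\Big(1,\ \eta^2\big[1-(1-2E_q(\tfrac12))\cos\vartheta\big]\Big).
\]
The function $\hat V_q^*$ is the optimal value for these coefficients. Under every control, the second coordinate is then a martingale whose variance rate lies between $2E_q(\frac12)\eta^2$ and $2\eta^2$. Applying \eqref{PZ} for $t\in[1,2]$ gives $\hat V_q^*(0)\le-c\,\eta$.
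\end{proof}

\end{document}
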